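# Limits of mini-batch bounds on the mutual information of common-covariance Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ashok bound the mutual information between mixture data and a class label by splitting the mixture into mini-batches with one component per class. Allowing $r$ components per class gives a nonincreasing sequence of upper bounds that ends at the true value. We study the worst-case gap of optimally chosen batches, over Gaussian mixtures in $\mathbb R^d$ with a common covariance, at most $\Pi$ classes and any number of components. For fixed $d$ and $\Pi\ge3$, the gap is of order $r^{-2/d}\ln r$. For two classes we determine it up to the factor $\ln r$. For fixed $\Pi\ge 2$ and $d\to\infty$, the gap is asymptotically within one bit of $\operatorname{erf}\big(\sqrt d/(4r^{2/d})\big)\ln\Pi$. It tends to the trivial value $\ln\Pi$ when $r^{2/d}\ll\sqrt d$, and to zero when $r^{2/d}\gg\sqrt d$.

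## I. Introduction

### A. Motivation

The mutual information $I(x;C)$ measures how much data $x$ reveal about a class label $C$. When each class is a mixture, it has no known closed form. Ding and Ashok [1] obtain an upper bound in two steps. They first divide the component weights among mini-batches, each holding one component from each class, and apply the log-sum inequality. They then bound the entropy of each batch by pair-wise KL divergences. The division of the weights is a free parameter.

Such a bound can be improved by evaluating each batch exactly and by using larger batches. With both changes it becomes exact once a batch can hold the whole mixture. We ask how large the batches must be to guarantee a given accuracy.

### B. Problem Statement and Contributions

We consider finite Gaussian mixtures with a common nonsingular covariance, the model simulated in [1]. After a linear change of coordinates,

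$$x=\mu_J+z,\qquad z\sim\mathcal N(0,I_d).$$

The component index $J$ has probabilities $w_i$, is independent of $z$, and determines the label $C\in\{1,\dots,\Pi\}$.

Let $I_r$ be the best log-sum bound obtainable from batches with at most $r$ components per class, with every batch evaluated exactly. Define

$$\Gamma(d,\Pi,r)=\sup\,\big[I_r-I(x;C)\big],$$

where the supremum is over all such mixtures, with no limit on the number or position of the centers. We prove two results.

1. For fixed $d$ and $\Pi\geq3$, the gap $\Gamma$ is of order $r^{-2/d}\ln r$. For $\Pi=2$, its order lies between $r^{-2/d}$ and $r^{-2/d}\ln r$.
2. For fixed $\Pi$ and large $d$, the gap falls from $\ln\Pi$ to $0$ as $r^{2/d}$ crosses the scale $\sqrt d$. We determine the shape of this transition to within one bit. In particular, any fixed accuracy in $(0,\ln\Pi)$ requires, and is achieved by, batches with $\ln r=\frac d4\ln d+O(d)$.

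The lower bounds hold for every choice of batches, whatever the cost of finding them. The upper bounds show that good batches exist, and make no claim about computing them efficiently.

### C. Related works

The bound of [1] builds on the variational bound of Hershey and Olsen [2] and on the pair-wise entropy bounds of Kolchinsky and Tracey [3]. Nielsen and Sun [4] treat component matching as an optimal transport problem. Other bounds on mixture entropy appear in [5], [6]. Han and Niles-Weed [7] show that coupling single components can be very loose for permutation mixtures. We know of no earlier worst-case rate or threshold for optimized batches of size $r$.

A close quantitative relative is the approximation of one Gaussian mixture by a smaller one. Ma, Wu and Yang [8] show that, in one dimension, a mixture with centers in $[-L,L]$ needs order $L\sqrt{\ln(1/\epsilon)}$ components for accuracy $\epsilon$ in the worst case, when $\sqrt{\ln(1/\epsilon)}\lesssim L\lesssim\epsilon^{-c}$. The logarithm in our rate comes from the same effect. In our problem the centers are unbounded, the batches must add up to the mixture exactly, and only the posterior of the label has to be preserved.

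Several ideas in the proofs are borrowed. Our high-dimensional example is a random constellation near Poltyrev's limit [9], whose second-order behavior was found by Ingber, Zamir and Feder [10]. Lemma 2 is a standard soft-covering estimate [11], [12]. We control all small subsets of the constellation through short samples, following the fingerprint idea of Kleitman and Winston [13]. The upper bounds use a squared-cosine window as in [14], moment matching as in [8], and the device of hiding the true latent variable among independent copies [15].

## II. Main Results

This section defines the bounds, states the two theorems, and proves the lower bounds and then the upper bounds. Logarithms are natural. We write $p$ for the density of $z$, $|S|$ for the volume of a set, $B(R)$ for the centered ball of radius $R$, and $h_b$ for the binary entropy.

### A. Mini-batch bounds of order $r$

A *splitting of order $r$* is an array $\phi_{m,i}\ge0$ with $\sum_m\phi_{m,i}=w_i$, such that each batch $m$ has $\phi_{m,i}>0$ for at most $r$ components of each class. We regard $\phi$ as the joint law of $(m,J)$, independent of $z$. The log-sum inequality then reads $I(x;C)\le I(x,m;C)$, and we set

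$$I_r=\inf_\phi I(x,m;C),\qquad\text{so that}\qquad I_r-I(x;C)=\inf_\phi\big[H(C|x)-H(C|x,m)\big]. \tag{1}$$

For $r=1$, the quantity $I(x,m;C)$ is the batch-conditional entropy bound in [1, Sec. II-D], which is then relaxed to the bound $I_{ub\_KL}$ of that paper. Hence

$$I_{ub\_KL}\ge I_1\ge I_2\ge\dots\ge I(x;C).$$

We may also let $m$ be continuous. Replacing $m$ by the support of $\Pr(J=\cdot\,|m)$ gives a finite splitting of the same order and does not increase $I(x,m;C)$.

We use two standard estimates, proved in Appendix A. Let $\omega(t)=t\ln\Pi+h_b(t)$, a concave function on $[0,1]$.

**Lemma 1.** If the laws of $(X,C)$ and $(X',C')$ are within total variation distance $t\le1$, then $|H(C|X)-H(C'|X')|\le\omega(t)$.

**Lemma 2.** Let $x=\mu+\zeta$, where $\zeta$ has density $f$ and is independent of $(\mu,C)$. Let $P$ be the law of $(x,C)$. Let $P_n$ be the law obtained when the law of $(\mu,C)$ is replaced by the empirical law of $n$ independent copies. For every set $\mathcal X$ of finite volume and every $b>0$,

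$$\mathbb E\,\mathrm{TV}(P_n,P)\le\Pr\big(x\notin\mathcal X\text{ or }f(\zeta)>b\big)+\tfrac12\sqrt{\Pi b|\mathcal X|/n}.$$

### B. Bounds on the worst-case gap

**Theorem 1 (fixed dimension).** For common-covariance Gaussian mixtures with $d\ge1$ and $\Pi\ge2$, there are constants $K_1,K_2>0$, depending only on $d$ and $\Pi$, such that for all $r\ge2$,

$$K_1\frac{\ln r}{r^{2/d}}\le\Gamma(d,\Pi,r)\le K_2\frac{\ln r}{r^{2/d}}\qquad\text{if }\Pi\ge3,$$

$$K_1\frac{1}{r^{2/d}}\le\Gamma(d,2,r)\le K_2\frac{\ln r}{r^{2/d}}.$$

**Theorem 2 (high dimension).** For common-covariance Gaussian mixtures, fix $\Pi\ge2$ and let $d\to\infty$ with $r^{2/d}/\sqrt d\to\tau\in[0,\infty]$. Put $\vartheta=\operatorname{erf}(1/(4\tau))$. Then

$$\vartheta\ln\Pi\le\liminf\Gamma(d,\Pi,r)\le\limsup\Gamma(d,\Pi,r)\le\vartheta\ln\Pi+h_b(\vartheta).$$

At $\tau=0$ we have $\vartheta=1$. Thus, whenever $r^{2/d}=o(\sqrt d)$, there are mixtures with $I(x;C)\to0$ and $I_r\to\ln\Pi$. At $\tau=\infty$, the gap vanishes uniformly over all mixtures in the model.

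Since $\Gamma$ is nonincreasing in $r$ and lies in $[0,\ln\Pi]$, these two cases follow from the case $0<\tau<\infty$. We assume that case in the proofs.

### C. Proof of the lower bound in fixed dimension

We place two classes on a checkerboard. A batch that preserves their posterior must have slowly varying weights, so it must occupy a large volume. A third, nearly continuous class then forces the batch to contain many centers per unit volume. In this subsection, $\lesssim$ hides constants that depend only on $d$.

**The mixture.** Choose $\ell=\ell(d)$ so large that

$$6d\sum_{t\in\mathbb Z^d}|t|^2e^{-\ell^2|t|^2/8}\le\tfrac12. \tag{2}$$

Let $M$ be even and $Q=[0,M\ell)^d$. Classes 1 and 2 have centers $\ell v\in Q$, where $v\in\mathbb Z^d$ has even or odd coordinate sum, respectively. If $\Pi\ge3$, add a third class with centers $Q\cap(\ell/M)\mathbb Z^d$. The classes are equally likely, and the weights within each class are equal.

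Define

$$f_1(x)=2\ell^d\sum_{v\text{ even}}p(x-\ell v),\qquad f_2(x)=2\ell^d\sum_{v\text{ odd}}p(x-\ell v),\qquad f_3=1,$$

with sums over the whole lattice. Let $f$ be the sum of the $f_c$ over the classes present, and put $q_c=f_c/f$. All these functions are bounded above and below by positive constants.

As $M\to\infty$, the posterior $\Pr(C=\cdot\,|x)$ converges to $q(x)$ uniformly over the points of $Q$ at distance at least $\sqrt M$ from its boundary. These points have probability tending to one. Since $q$ is bounded below, $\mathbb E\,\mathrm{KL}(\Pr(\cdot|x)\|q(x))\to0$.

For a batch $m$, let $F_c$ be the density of $(x,C=c)$ given $m$, let $F=\sum_cF_c$, and put

$$D(m)=\sum_c\int F_c\ln\frac{F_c}{q_cF}.$$

For every splitting,

$$H(C|x)-H(C|x,m)=\mathbb E D(m)-\mathbb E\,\mathrm{KL}(\Pr(\cdot|x)\|q(x)).$$

It therefore suffices to bound each $D(m)$ from below, uniformly in $M$. Let $\epsilon>0$ satisfy $D(m)\le\epsilon^2$. We show that $\epsilon^2\gtrsim r^{-2/d}$, and that $\epsilon^2\gtrsim r^{-2/d}\ln r$ when the third class is present. We may assume that $\epsilon$ is below a small constant.

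**Step 1: the weights vary slowly.** Put $u_c=\sqrt{F_c/f_c}$ and $u=\sqrt{F/f}$. KL divergence dominates squared Hellinger distance, so $\sum_c\int f_c(u_c-u)^2\le\epsilon^2$. Hence

$$\|u_c-u\|_2\lesssim\epsilon. \tag{3}$$

Write the conditional weight of the checkerboard component at $\ell v$ as $2\ell^da_v^2$, with $a_v\ge0$ and $a_v=0$ if $\ell v\notin Q$. For $c=1,2$,

$$u_c(x)^2=\sum_{v\text{ in class }c}\pi_v(x)a_v^2,\qquad \pi_v(x)=\frac{2\ell^dp(x-\ell v)}{f_c(x)}.$$

The $\pi_v(x)$ sum to one over each parity class. The triangle inequality in $L^2(\pi)$ gives, for every $b\ge0$,

$$(u_c(x)-b)^2\le\sum_{v\text{ in class }c}\pi_v(x)(a_v-b)^2. \tag{4}$$

Let $\mathcal E=\sum_{k=1}^d\sum_v(a_{v+e_k}-a_v)^2$, which is finite. Decomposing $t\in\mathbb Z^d$ into unit steps and using Cauchy–Schwarz gives

$$\sum_v(a_{v+t}-a_v)^2\le|t|^2\mathcal E. \tag{5}$$

Consider an edge $\{v,v+e_k\}$ and a point $x=\ell(v+e_k/2+s)$ with $|s|\le1/8$. A nonzero integer vector $t$ of even coordinate sum satisfies $|t_k|\le|t|^2/2$ and $|2t\cdot s|\le|t|^2/4$. Therefore

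$$\pi_{v+t}(x)\le\frac{p(x-\ell(v+t))}{p(x-\ell v)}=e^{-\ell^2(|t|^2-t_k-2t\cdot s)/2}\le e^{-\ell^2|t|^2/8}.$$

The same bound holds at the other endpoint. Applying (4) at both endpoints,

$$(a_v-a_{v+e_k})^2\le3\big(u_1(x)-u_2(x)\big)^2+3\sum_{v'\in\{v,v+e_k\}}\sum_te^{-\ell^2|t|^2/8}(a_{v'+t}-a_{v'})^2.$$

Average over $s$ and sum over the edges. The balls around the edge midpoints are disjoint, and each vertex lies on $2d$ edges. By (2), (3) and (5), we get $\mathcal E\le O(\epsilon^2)+\mathcal E/2$. Thus $\mathcal E\lesssim\epsilon^2$.

**Step 2: the batch occupies a large volume.** Let $A(x)=a_v$ on the cell $\ell(v+[0,1)^d)$. On this cell, $\pi_{v+t}(x)\lesssim e^{-\ell^2|t|^2/4}$. So (4) and (5) give $\|u_1-A\|_2\lesssim\epsilon$. By (3), the function $u$ and all the $u_c$ are within $O(\epsilon)$ of $A$. Since $\|u\|_2^2=\int F/f$ is of order one, so are their norms.

For $t\in\mathbb R^d$, the translate of a cell by $t$ meets at most $2^d$ cells, at offsets of size $O(1+|t|)$. Hence (5) gives $\|A(\cdot-t)-A\|_2\lesssim(1+|t|)\epsilon$. The same bound follows for $u_3$.

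Let $G$ be either of the probability densities $A^2/\|A\|_2^2$ and $u_3^2/\|u_3\|_2^2$. By Cauchy–Schwarz, there is a constant $K$ with

$$\|G(\cdot-t)-G\|_1\le K(1+|t|)\epsilon. \tag{6}$$

Take $R=1/(8K\epsilon)\ge1$ and average (6) over $t\in B(R)$. For every set $S$ this gives $\int_SG\le\frac14+|S|/|B(R)|$. Consequently,

$$\int_SG\ge\tfrac12\quad\Longrightarrow\quad|S|\gtrsim\epsilon^{-d}. \tag{7}$$

The support of $A$ has volume at most $2r\ell^d$. Thus $\epsilon^2\gtrsim r^{-2/d}$, which proves the two-class bound.

**Step 3: the logarithm.** Now take $G=u_3^2/\|u_3\|_2^2$. Then $G=\nu*p$ for a probability measure $\nu$ with at most $r$ atoms.

Fix a Schwartz probability density $\Psi$ whose Fourier transform is supported in the unit ball. For $\Omega\ge1$, let $\Psi_\Omega(x)=\Omega^d\Psi(\Omega x)$, and define $\chi$ by

$$\hat\chi(\xi)=\hat\Psi(\xi/\Omega)\,e^{|\xi|^2/2}.$$

Then $\int\chi=1$ and $p*\chi=\Psi_\Omega$. Also,

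$$\int(1+|t|)|\chi(t)|\,dt\lesssim\max_{|\beta|\le d+2}\|\partial^\beta\hat\chi\|_1\lesssim\Omega^{2d+2}e^{\Omega^2/2}\lesssim e^{\Omega^2}.$$

Choose $\Omega^2=\frac12\ln(1/\epsilon)$. By (6),

$$\|\nu*\Psi_\Omega-G\|_1=\|G*\chi-G\|_1\lesssim\epsilon e^{\Omega^2}=\sqrt\epsilon.$$

The density $\nu*\Psi_\Omega$ puts mass at least $3/4$ on a union of $r$ balls of radius $O(1/\Omega)$. For small $\epsilon$, the density $G$ puts mass at least $1/2$ there. By (7), $r\Omega^{-d}\gtrsim\epsilon^{-d}$, that is,

$$\epsilon^2\gtrsim r^{-2/d}\ln(1/\epsilon).$$

If $\epsilon\le r^{-1/(2d)}$, this gives $\epsilon^2\gtrsim r^{-2/d}\ln r$. Otherwise $\epsilon^2>r^{-1/d}\gtrsim r^{-2/d}\ln r$. ∎

### D. Proof of the lower bound in high dimension

We choose random centers so dense that the label is hidden unless the noise is unusually short. We then show that every batch of order $r$ reveals the label unless the noise is unusually long. The main difficulty is that the batches and their weights may be chosen after the centers are seen.

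Put

$$V=(2\pi e)^{d/2},\qquad W=\frac{|z|^2-d}{2\sqrt d}.$$

Then $p(z)=e^{-\sqrt dW}/V$, and $W$ converges in law to $\mathcal N(0,\frac12)$. By Stirling's formula,

$$|B(R)|=V(R^2/d)^{d/2}/\Theta(\sqrt d),\qquad |B(R)|\le V(R^2/d)^{d/2}. \tag{8}$$

Fix $0<a<1/(4\tau)$ and let $d$ be large. Define

$$p_0=e^{-a\sqrt d}/V,\qquad g=\min(1,p/p_0),\qquad\delta=d^{-7}.$$

Thus $\int g\le1/p_0$, and $g(z)=1$ exactly when $W\le a$. The geometric input is the following lemma, proved in Appendix A.

**Lemma 3.** Let $\tau_d\to\tau\in(0,\infty)$. Uniformly over sets $U\subset\mathbb R^d$ with $|U|\le V(\tau_d\sqrt d)^{d/2}$,

$$\big|\{\theta:\Pr(\theta+z\in U)\ge\delta/2\}\big|\le|U|\exp\Big(-\frac{(1-o(1))\sqrt d}{2\tau}\Big).$$

**Step 1: the mixture.** Let $Q=[0,d^2]^d$. For each of the $\Pi$ classes, draw

$$n=\big\lceil e^{\sqrt d/(4\tau)}|Q|/V\big\rceil$$

centers independently and uniformly from $Q$. Their total number is $N=\Pi n=e^{O(d\ln d)}$, and their density is $\rho=N/|Q|\le2\Pi e^{\sqrt d/(4\tau)}/V$.

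For a tuple of indices $T=(i_1,\dots,i_t)$, with repetitions allowed, put

$$h_T(x)=1-\prod_{k=1}^t\big(1-g(x-\mu_{i_k})\big),\qquad A_T=\{\theta:\mathbb E_z h_T(\theta+z)\ge\delta\}.$$

With probability tending to one, the centers have three properties.

* **(P1)** Only $o(n)$ centers lie within distance $\sqrt d/2$ of another center.
* **(P2)** Conditioned on $W\ge-a$, the $\Pi$ class-conditional laws of $x$, with equal weights in each class, are within total variation $o(1)$ of a common law.
* **(P3)** For every tuple $T$ of length $1\le t\le r$, at most $d^2t$ indices $j\notin T$ have $\mu_j\in A_T$.

For (P1), the expected number of such centers is at most $N\rho|B(\sqrt d/2)|\le Ne^{O(\sqrt d)}2^{-d}$. Markov's inequality applies.

For (P2), use Lemma 2 on each class, with $\mu$ uniform on $Q$ and $\zeta$ distributed as $z$ given $W\ge-a$. The density of $\zeta$ is at most $b=3e^{a\sqrt d}/V$. The cube $\mathcal X=[-\sqrt d,d^2+\sqrt d]^d$ has volume at most $2|Q|$ and contains $\mu+\zeta$ with probability $1-o(1)$. Finally,

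$$b|\mathcal X|/n\le6e^{(a-1/(4\tau))\sqrt d}\to0.$$

So the expected distances tend to zero, and Markov's inequality applies again.

For (P3), let $U_T=\{h_T\ge\delta/2\}$. Since $\int h_T\le t/p_0$, we have $|U_T|\le2t/(\delta p_0)\le Vre^{O(\sqrt d)}$. Since $h_T\le1$, each $\theta\in A_T$ satisfies $\Pr(\theta+z\in U_T)\ge\delta/2$. Lemma 3 gives

$$\rho|A_T|\le t\exp\Big[\Big(\frac1{4\tau}+a-\frac1{2\tau}+o(1)\Big)\sqrt d\Big]\le t.$$

Given the centers in $T$, the count in (P3) is therefore binomial with mean at most $t$. It exceeds $d^2t$ with probability at most $(e/d^2)^{d^2t}\le2^{-d^2t}$. The union bound over all tuples is $\sum_{t\ge1}N^t2^{-d^2t}=o(1)$.

Fix centers with all three properties, and delete those counted in (P1). Give each class probability $1/\Pi$, spread equally over its remaining centers. Properties (P2) and (P3) persist. The variable $W$ is independent of $J$, so (P2) and Lemma 1 give

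$$H(C|x)\ge H(C|x,\mathbf 1\{W\ge-a\})\ge\Pr(W\ge-a)\ln\Pi-o(1). \tag{9}$$

Distinct remaining centers satisfy $|\mu_i-\mu_j|^2\ge d/4$. Using $g\le(p/p_0)^{1/4}$ and a Gaussian integral,

$$\mathbb E\,g(\mu_j+z-\mu_i)\le e^{d/8+a\sqrt d/4}\,(4/5)^{d/2}\,e^{-|\mu_i-\mu_j|^2/10}\le\kappa:=e^{-d/100}. \tag{10}$$

**Step 2: in any batch, most of the weight meets little interference.** Let $(\phi_i)$ be any probability vector supported on at most $\Pi r$ of the remaining centers. Define

$$G_j(x)=\sum_{i\ne j}\phi_i\,g(x-\mu_i).$$

Call an index $j$ with $\phi_j>0$ *bad* if

$$\Pr\big(G_j(\mu_j+z)\ge\phi_j/d\big)\ge1/d.$$

We claim that, uniformly in $\phi$,

$$\sum_{j\text{ bad}}\phi_j=O\Big(\frac{\ln d}{d}\Big). \tag{11}$$

Let $\gamma=d^{-4}$. An index with $\phi_j\ge\gamma$ is not bad, because (10) and Markov's inequality bound the probability above by $d\kappa/\gamma<1/d$. The indices with $\phi_j\le1/(d\Pi r)$ have total weight at most $1/d$. Every other index lies in a range

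$$\frac{\gamma}{2t}\le\phi_j<\frac\gamma t, \tag{12}$$

where $t\geq1$ is a power of two and $t<\gamma d\Pi r\le r$. There are $O(d\ln d)$ such ranges.

Fix $t$, and draw $T=(i_1,\dots,i_t)$ independently from $\phi$. For a bad index $j$ in the range (12), set

$$g_k=\mathbf 1\{i_k\ne j\}\,g(\mu_j+z-\mu_{i_k}),\qquad Y=\mathbb E_z\Big[1-\prod_k(1-g_k)\Big].$$

Since $j$ is bad and $t\phi_j\ge\gamma/2$,

$$\mathbb E_TY=\mathbb E_z\big[1-(1-G_j(\mu_j+z))^t\big]\ge\frac{1-e^{-\gamma/(2d)}}d\ge\frac{\gamma}{4d^2}\ge2\delta.$$

Let $Y_k$ be $Y$ with the $k$th draw omitted. Then

$$Y-Y_k=\mathbb E_z\Big[g_k\prod_{l\ne k}(1-g_l)\Big]\in[0,\kappa]$$

by (10). Moreover $\sum_k(Y-Y_k)\le Y$, because for independent events of probabilities $g_k$, exactly one occurring is no more likely than at least one occurring. The Efron–Stein inequality [16, Thm. 3.1] gives

$$\operatorname{Var}Y\le\sum_k\mathbb E(Y-Y_k)^2\le\kappa\,\mathbb EY.$$

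By Chebyshev's inequality, $\Pr(Y<\delta)\le4\kappa/\mathbb EY=o(1)$. Also $\Pr(j\in T)\le t\phi_j\le\gamma$. Hence, with probability at least $1/2$, we have both $j\notin T$ and $\mu_j\in A_T$.

Taking expectations over $T$ in (P3), the range (12) contains at most $2d^2t$ bad indices. Their total weight is at most $2d^2\gamma=2d^{-2}$. Summing over the ranges proves (11).

**Step 3: decoding a batch.** Given a batch $m$, apply Step 2 to $\phi_i=\Pr(J=i|m)$, and define

$$D_j=\{x:\ g(x-\mu_j)=1,\ \ G_j(x)<\phi_j/d\}.$$

These sets are disjoint, since a point in both $D_i$ and $D_j$ would give $\phi_i<\phi_j/d$ and $\phi_j<\phi_i/d$. The decoder outputs $j$ on $D_j$ and declares an erasure elsewhere.

By (11) and the definition of a bad index, $\Pr(W\le a,\ x\notin D_J\mid m)=o(1)$. When $W>a$, we have $x\notin D_J$ and $p(z)=p_0g(z)$. Since $p_0|D_j|\le p_0\int g\le1$,

$$\Pr\Big(W>a,\ x\in\bigcup_jD_j\,\Big|\,m\Big)\le\sum_j\int_{D_j}p_0G_j\le\sum_j\frac{\phi_j}d=\frac1d.$$

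Thus the decoder erases with probability at most $\Pr(W>a)+o(1)$, and it outputs a wrong index with probability $o(1)$. Both bounds are uniform over batches. The indicator of a wrong output has entropy $o(1)$, and conditioning on it gives

$$H(C|x,m)\le\Pr(W>a)\ln\Pi+o(1) \tag{13}$$

for every splitting of order $r$.

Subtracting (13) from (9) yields $\liminf\Gamma\ge\operatorname{erf}(a)\ln\Pi$. Letting $a\uparrow1/(4\tau)$ completes the proof. ∎

### E. Proof of the upper bounds

Both constructions first reveal a blurred copy $y$ of the center $\mu_J$. They then split the conditional mixture given $y$ into small mixtures that approximate it.

**Fixed dimension.** Here constants depend on $d$ and $\Pi$. Let $L$ be large and put $y=\mu_J+L\eta$, where $\eta$ is independent of $(J,z)$ and has density

$$\psi(\eta)=\prod_{k=1}^d\cos^2(\pi\eta_k/2)\qquad\text{on }[-1,1]^d.$$

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The function $\sqrt\psi$ is Lipschitz and compactly supported. Hence the laws of $y$ given $J=i$ and given $J=j$ satisfy $\mathrm{Hel}^2\lesssim|\mu_i-\mu_j|^2/L^2$.

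We use the following standard inequality, which is checked in Appendix A:

$$dP/dP'\le\Lambda\quad\Longrightarrow\quad\mathrm{KL}(P\|P')\le(2+\ln\Lambda)\,\mathrm{Hel}^2(P,P'). \tag{14}$$

Apply it to the laws of $y$ given $(x,C)$ and given $x$, with $\Lambda=1/\Pr(C|x)$. Let $J'$ be a draw from the posterior of $J$ given $x$, conditionally independent of $J$. Joint convexity of $\mathrm{Hel}^2$ gives

$$I(y;C|x)\lesssim L^{-2}\,\mathbb E\big[(2-\ln\Pr(C|x))\,|\mu_J-\mu_{J'}|^2\big].$$

Both $x-\mu_J$ and $x-\mu_{J'}$ are standard normal, so $\mathbb E|\mu_J-\mu_{J'}|^4\lesssim1$. Also $\mathbb E\ln^2\Pr(C|x)\le\Pi$, because $q\ln^2q\le1$ on $[0,1]$. By Cauchy–Schwarz,

$$H(C|x)-H(C|x,y)\lesssim L^{-2}. \tag{15}$$

Now fix $y$ and translate it to the origin. Every center of positive conditional weight lies in $[-L,L]^d$. For $\theta$ in this cube, periodize $p(x-\theta)$ with period $4L$ and restrict it to $x\in[-2L,2L)^d$. This changes it by at most $4de^{-L^2/2}$ in $L^1$. The periodization has Fourier series

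$$(4L)^{-d}\sum_{k\in\mathbb Z^d}e^{-\pi^2|k|^2/(8L^2)}\,e^{\mathrm i\pi k\cdot(x-\theta)/(2L)}.$$

Discard the terms with $|k|_\infty>n:=\lceil L\sqrt{2(d+3)\ln L}\rceil$. The further $L^1$ error is at most

$$e^{-n^2/(2L^2)}\sum_ke^{-|k|^2/(2L^2)}\lesssim L^{-3}.$$

The resulting approximation depends linearly on $(2n+1)^d$ real trigonometric functions of $\theta$, one of which is constant.

Consider all nonnegative weight vectors, supported on these centers, that give each class the same trigonometric moments as $\Pr(J=\cdot\,|y)$. They form a polytope of probability vectors. Each vertex has at most $(2n+1)^d$ nonzero weights per class. By the approximation above, its law of $(x,C)$ is within total variation $O(L^{-3})$ of the law given $y$.

Write $\Pr(J=\cdot\,|y)=\sum_v\lambda_vv$ as a convex combination of vertices. The vertices and coefficients can be chosen semialgebraically in the posterior vector, and hence measurably. Given $(y,J)$, draw $v$ with probability $\lambda_vv_J/\Pr(J|y)$, and let $m=(y,v)$. Then $J$ has law $v$ given $m$, and Lemma 1 gives

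$$H(C|x,y)-H(C|x,m)\le\omega(O(L^{-3}))\lesssim L^{-2}.$$

For large $r$, take $L$ to be a small constant times $r^{1/d}/\sqrt{\ln r}$, so that $(2n+1)^d\le r$. Together with (15), this gives $\Gamma\lesssim r^{-2/d}\ln r$. Bounded values of $r$ are covered by $\Gamma\le\ln\Pi$. This completes Theorem 1. ∎

**High dimension.** Define $L$ by

$$(1+L^2)^{d/2}=re^{-3d^{2/3}},\qquad\text{so that}\qquad1+L^2=(\tau+o(1))\sqrt d.$$

Let $y=\mu_J+Lz'$, where $z'$ is an independent standard normal vector. The statistic $(L^2x+y)/(1+L^2)$ is sufficient for $J$. Given $J$, it has the law of $\mu_J+sz$ with $s^2=L^2/(1+L^2)$.

The likelihood ratio between $z$ and $sz$ is monotone in the radius. Their total variation distance therefore equals the largest difference between the distribution functions of $W$ and of

$$\frac{|sz|^2-d}{2\sqrt d}=s^2W-\frac{\sqrt d}{2(1+L^2)}.$$

These variables converge in law to $\mathcal N(0,\frac12)$ and $\mathcal N(-\frac1{2\tau},\frac12)$, so the distance tends to $\vartheta$. By Lemma 1,

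$$H(C|x)-H(C|x,y)\le\omega(\vartheta)+o(1). \tag{16}$$

Given $y$, draw $J_2,\dots,J_r$ from $\Pr(J=\cdot\,|y)$, independently of each other and of $(J,z)$. Let $m$ consist of $y$ and the unordered multiset $\{J,J_2,\dots,J_r\}$. By exchangeability, the law of $J$ given $m$ is the empirical law of this multiset. So $m$ is a splitting of order $r$.

Apply Lemma 2 conditionally on $y$. Take $b=e^{d^{2/3}}/V$, and let $\mathcal X$ be the ball around $y$ of squared radius $(1+L^2)(d+2d^{2/3})$. Since $x-y\sim\mathcal N(0,(1+L^2)I_d)$, the first term in Lemma 2 has average $o(1)$. By (8), $b|\mathcal X|/r\le e^{-d^{2/3}}$.

The laws of $(x,C)$ given $m$ and given $y$ are thus at expected distance $o(1)$. Lemma 1 and the concavity of $\omega$ give $H(C|x,y)-H(C|x,m)=o(1)$. All these estimates are uniform in the mixture, so adding (16) completes Theorem 2. ∎

## III. Examples

**Binary classification in the plane.** The simulations of [1] use $d=2$, $\Pi=2$ and covariance $\sigma^2I$. For every mixture of this kind, Theorem 1 gives a splitting with gap $O(\ln r/r)$, uniformly in $\sigma$ and in the number of components. On a large enough checkerboard, every splitting has gap at least of order $1/r$.

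**The transition window.** For $r=\lceil(\tau\sqrt d)^{d/2}\rceil$, the values $\tau=1/4$, $1$ and $4$ give $\vartheta\approx0.84$, $0.28$ and $0.07$. Thus, in high dimension, batches with $d^{d/4}$ components per class can still overestimate the information by more than a quarter of $\ln\Pi$. The mixtures that show this have $e^{O(d\ln d)}$ components.

**Unequal covariances.** Without an assumption on the covariances there is no uniform rate, even for $d=1$. Take two equally likely classes. Let class 1 be $\mathcal N(0,1)$. Let class 2 have components of variance $\sigma^2$, with centers obtained by discretizing $\mathcal N(0,1-\sigma^2)$ so finely that the two classes are within total variation $\sigma$. Then $I(x;C)\to0$ as $\sigma\to0$.

Given a batch, declare class 2 when $x$ is within $\sqrt\sigma$ of one of its class-2 centers. The error probability is at most $r\sqrt\sigma+\Pr(|z|>\sigma^{-1/2})$. Hence $I_r\to\ln2$ for every fixed $r$.

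## IV. Conclusion

For Gaussian mixtures with a common covariance, larger mini-batches make the variational bound of [1] uniformly accurate, but slowly. In fixed dimension with three or more classes, the best worst-case rate is $r^{-2/d}\ln r$. In high dimension with a fixed number of classes, a nontrivial guarantee begins only at $r=d^{d/4}e^{O(d)}$. We have not determined whether two classes need the logarithm in Theorem 1, or whether the term $h_b(\vartheta)$ in Theorem 2 can be removed.

## Appendix A. Auxiliary estimates

**Proof of Lemma 1.** Write the two laws as $(1-t)P_0+tP_1$ and $(1-t)P_0+tP_1'$. Let $E$ and $E'$ indicate which part is used, and let $H_0$ be the conditional entropy of the label under $P_0$. Then

$$H(C|X)\le H(E)+H(C|X,E)\le\omega(t)+(1-t)H_0,$$

while $H(C'|X')\ge H(C'|X',E')\ge(1-t)H_0$. The other direction is symmetric. ∎

**Proof of Lemma 2.** Split the kernel $f(x-\mu)\mathbf 1\{C=c\}$ into the part where $x\in\mathcal X$ and $f(x-\mu)\le b$, and a remainder. The mass of the remainder under $P$, and its expected mass under $P_n$, both equal the first term of the bound. So the remainder contributes at most that term to the expected total variation.

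For the first part, the variance of the empirical average, integrated over $x$ and summed over $c$, is at most $b/n$. Cauchy–Schwarz on $\mathcal X\times\{1,\dots,\Pi\}$ bounds its expected $L^1$ error by $\sqrt{\Pi b|\mathcal X|/n}$. ∎

**Proof of Lemma 3.** Let $A$ be the set in question, and assume $|A|>0$. Integrating over $\theta$ gives $|A|\delta/2\le|U|$. Let $R_A$ and $R_U$ be the radii of balls with volumes $|A|$ and $|U|$. By (8), $R_U^2\le(\tau+o(1))d^{3/2}$, and $R_A\le(2/\delta)^{1/d}R_U\le2R_U$.

The Riesz rearrangement inequality [17, Thm. 3.7] implies that $\int_A\int_Up(x-\theta)\,dx\,d\theta$ does not decrease when $A$ and $U$ are replaced by centered balls of the same volumes. Thus, for $\theta$ uniform in $B(R_A)$,

$$\Pr(|\theta+z|\le R_U)\ge\delta/2.$$

On the other hand, the three inequalities

$$|\theta|^2\ge(1-d^{-2/3})R_A^2,\qquad|z|^2\ge d-d^{5/6},\qquad\theta\cdot z\ge-d^{5/6}$$

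fail with probabilities at most $e^{-d^{1/3}/2}$, $e^{-d^{2/3}/4}$ and $e^{-d^{5/3}/(2R_A^2)}$, respectively. Each is $o(\delta)$. So some outcome satisfies all three together with $|\theta+z|\le R_U$, which gives

$$R_U^2\ge R_A^2+d-O(d^{5/6}).$$

Therefore

$$\frac{|A|}{|U|}=\Big(\frac{R_A^2}{R_U^2}\Big)^{d/2}\le\exp\Big(-\frac{(1-o(1))d^2}{2R_U^2}\Big)\le\exp\Big(-\frac{(1-o(1))\sqrt d}{2\tau}\Big).\qquad∎$$

**Proof of (14).** With $s=\sqrt{dP/dP'}$, we have $\mathrm{KL}(P\|P')=\int(2s^2\ln s-s^2+1)\,dP'$. For $s\le1$, the integrand is at most $2(1-s)^2$, because $\ln s\le-(1-s)-(1-s)^2/2$. For $s\ge1$, it is at most $(2+2\ln s)(s-1)^2$. This last claim is equivalent to $2(2s-1)\ln s\le(s-1)(3s-1)$, which follows from $2\ln s\le s-1/s$. Now use $s^2\le\Lambda$. ∎

## Appendix B. Bounds on $P_e$

A splitting also bounds the Bayes error from below, since $P_e(x)\ge P_e(x,m)$. Under the assumptions of Theorem 2, every limit point of the worst-case gap

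$$\sup_{\text{mixtures}}\ \inf_\phi\,\big[P_e(x)-P_e(x,m)\big]$$

lies between $(1-1/\Pi)\vartheta$ and $\vartheta$.

For the upper bound, repeat the high-dimensional argument of Section II-E, using the fact that the Bayes error changes by at most the total variation distance. For the lower bound, (P2) gives $P_e(x)\ge(1-1/\Pi)\Pr(W\ge-a)-o(1)$. The decoder of Section II-D, with a uniformly random guess on each erasure, gives $P_e(x,m)\le(1-1/\Pi)\Pr(W>a)+o(1)$. Subtract and let $a\uparrow1/(4\tau)$.
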